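\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumitem,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\Wass}{\mathcal{W}}
\newcommand{\Resis}{\mathcal{R}}
\newcommand{\Prob}{\mathscr{P}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Harm}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\flux}{\mathsf{n}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Resistance Distance as Linearized Wasserstein Cost\\ on Planar Sierpi\'nski Carpets}
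\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robertson, Wan and Cloninger showed that resistance distance between measures on a graph linearizes the transportation metric of Maas, which is itself built from the Laplacian. We prove that on every planar generalized Sierpi\'nski carpet, resistance distance linearizes a classical Kantorovich problem. The cost is $|x-y|^\beta$, where $\beta$ is the walk dimension. If $m$ is the normalized Hausdorff measure and $\mu,\nu$ are probability measures, then the cost of transporting $m+\eps\mu$ to $m+\eps\nu$, divided by $\eps^2$, converges to a fixed positive multiple of the resistance distance between $\mu$ and $\nu$. A weighted version holds at every continuous positive reference density. The main step is a rigidity theorem: a convex even functional that is comparable to the Dirichlet form, and has the symmetries and scaling of the transport problem, is a multiple of that form. This excludes log-periodic oscillations without any explicit knowledge of harmonic functions. As consequences, the Jordan--Kinderlehrer--Otto scheme for the entropy with this cost converges to the heat flow of Brownian motion on the carpet, and the cost of matching an independent sample to $m$ has an explicit limit law.
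\end{abstract}

\section{Introduction}

Linearization connects optimal transport with potential theory. On a bounded convex domain $\Omega\subseteq\R^d$, a bounded perturbation $h$ of mean zero satisfies
\begin{align}\label{eq:otto}
\Wass_2(dx,\,dx+\eps h\,dx)^2=\eps^2\|h\|_{\dot H^{-1}(\Omega)}^2+o(\eps^2)
\end{align}
(see \cite{Otto,OV,Peyre}). Here and below, for measures of equal finite mass, $\Wass_p(\mu,\nu)^p$ is the minimum of $\int|x-y|^p\,d\gamma$ over their couplings $\gamma$. The expansion \eqref{eq:otto} underlies the interpretation of heat flow as the gradient flow of entropy \cite{JKO} and the sharp asymptotics of random matching \cite{AST}.

Robertson, Wan and Cloninger \cite{RWC} found a counterpart of \eqref{eq:otto} on graphs, with effective resistance between measures on the right-hand side. On the left they replace the Wasserstein distance by the metric of Maas \cite{Maas}, whose definition already contains the conductances. This leaves a basic question. Can resistance be recovered, exactly, from a transport problem that involves only distances and masses, on a space with no common gradient linking the two?

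We answer this question for planar Sierpi\'nski carpets. These are a standard model of anomalous diffusion, and a demanding one. They are infinitely ramified, so their harmonic functions are not governed by finitely many matrices, and their energy measures are singular with respect to volume \cite{Hino05}.

\begin{definition}[Planar carpet \cite{BB99,BBKT}]\label{def:carpet}
Divide $[0,1]^2$ into $L^2$ equal squares, where $L\ge3$, and retain $M<L^2$ of them, indexed by $\mathcal I\subseteq\{0,\dots,L-1\}^2$. Assume that the retained family is invariant under the symmetries of the square, is connected through common sides, and contains all squares along the border. Assume also that no $2\times2$ block has exactly two retained squares meeting only at a corner. With $\Psi_i(x)=(x+i)/L$, the \emph{carpet} is the nonempty compact set $K=\bigcup_{i\in\mathcal I}\Psi_i(K)$.
\end{definition}

Throughout, $K$ is such a carpet, $\alpha=\log M/\log L$ is its dimension, $m$ is its normalized Hausdorff measure, and $\Prob(K)$ is the set of probability measures on $K$.

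Up to a constant factor, there is exactly one nonzero regular Dirichlet form $(\E,\F)$ on $L^2(m)$ that has $1\in\F$ and $\E(1)=0$, is invariant under the symmetries of the square, and is self-similar. Self-similarity means that a continuous $f$ lies in $\F$ exactly when every $f\circ\Psi_i$ does, and that for some $\zeta>0$ all such $f$ satisfy
\begin{align}\label{eq:selfsimilar}
\E(f)=\zeta\sum_{i\in\mathcal I}\E(f\circ\Psi_i).
\end{align}
Existence is due to \cite{BB89,KZ} and uniqueness to \cite{BBKT}; see \cite{Hino13} and \cite[Sec.~2]{Kajino} for this formulation. We fix a normalization of $\E$. Its generator $\Delta$ defines Brownian motion on $K$, and the \emph{walk dimension} is $\beta=\log(M\zeta)/\log L$. One has $\alpha<2<\beta$ \cite{BB99,Kajino}, so that $\zeta>1$ and $\F\subseteq C(K)$. We write $\Gamma(f)$ for the energy measure of $f$, which has total mass $\E(f)$.

\begin{definition}[Resistance distance]
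For $\rho\in C(K)$ with $\rho>0$, and finite signed measures $\mu,\nu$ of equal total mass, put
\[
\Resis_\rho(\mu,\nu):=\sup_{f\in\F}\Big\{2\int f\,d(\mu-\nu)-\int\rho\,d\Gamma(f)\Big\},\qquad \Resis:=\Resis_1 .
\]
\end{definition}

On a graph, the same formula with $\rho=1$ gives the resistance distance of \cite{RWC}. The number $\Resis(\delta_x,\delta_y)$ is the effective resistance between $x$ and $y$.

\paragraph{Main contribution.} The expansion \eqref{eq:otto} holds on $K$ once the exponent $2$ in the cost is replaced by $\beta$.

\begin{theorem}[Linearization of the Wasserstein cost]\label{thm:main}
Let $K$ be a planar carpet. There is a constant $\kappa\in(0,\infty)$, depending only on $K$ and the normalization of $\E$, such that for every continuous $\rho>0$,
\[
\lim_{\eps\downarrow0}\ \frac{\Wass_\beta(\rho m+\eps\mu,\ \rho m+\eps\nu)^\beta}{\eps^2}=\kappa\,\Resis_\rho(\mu,\nu),
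\]
uniformly over $\mu,\nu\in\Prob(K)$.
\end{theorem}

\begin{corollary}[Resistance and walk dimension from transport]\label{cor:points}
For distinct $x,y\in K$ and $p\ge1$,
\[
\lim_{\eps\downarrow0}\frac{\Wass_p(m+\eps\delta_x,\ m+\eps\delta_y)^p}{\eps^2}=
\begin{cases}\infty,&p<\beta,\\ \kappa\,\Resis(\delta_x,\delta_y),&p=\beta,\\ 0,&p>\beta.\end{cases}
\]
\end{corollary}

Both statements are proved in Section~\ref{sec:linearization}. They express the walk dimension and the resistance metric through Euclidean distance and Hausdorff measure alone, with no subsequences and no averaging over scales.

\paragraph{Second contribution.} The cost $|x-y|^\beta$ is not quadratic, and $K$ has only a discrete family of dilations. The ratio in Theorem~\ref{thm:main} could therefore oscillate periodically in $\log\eps$, with limit points that are not quadratic in $\mu-\nu$. We exclude this by a nonlinear extension of the uniqueness theorem for $\E$. Put $\theta:=L^{-\alpha-\beta}$.

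\begin{theorem}[Characterization of the Dirichlet form]\label{thm:rigidity}
Let $K$ be a planar carpet. Let $F:\F\to[0,\infty)$ be convex, even and invariant under the symmetries of the square. Suppose that $C^{-1}\E\le F\le C\E$ for some $C$, and that
\begin{align}\label{eq:fixedpoint}
F(f)=\theta\sum_{i\in\mathcal I}F(L^\beta f\circ\Psi_i),\qquad f\in\F.
\end{align}
Then $F$ is a constant multiple of $\E$.
\end{theorem}

No homogeneity is assumed, and the holes are essential. On the full square, where $\alpha=\beta=2$, the functional $\int|\nabla f|^2\big(1+\eta\sin(2\pi\log_L|\nabla f|)\big)\,dx$ satisfies every hypothesis for small $\eta$.

Theorem~\ref{thm:rigidity} is proved in Section~\ref{sec:characterization}. If $F$ is not homogeneous, a blow-up produces harmonic functions whose derivatives have ratios in a discrete set. The boundary Harnack principle then forces their fluxes through the sides of all cells to be multiples of a single measure. This reduces the problem to linear algebra, which yields $\zeta=1$, a contradiction.

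\paragraph{Third contribution.} The two classical uses of \eqref{eq:otto} also carry over. For a probability density $v\in L^1(m)$ and $\tau>0$, let $J_\tau v$ be the probability density $u$ minimizing
\begin{align}\label{eq:jko}
\frac{1}{2\kappa\tau}\Wass_\beta(um,vm)^\beta+\int u\log u\,dm .
\end{align}

\begin{theorem}[Gradient flow of the entropy]\label{thm:jko}
On a planar carpet, $J_\tau$ is well defined. For every probability density $v$ and every $t>0$, we have $(J_{t/n})^nv\to e^{t\Delta}v$ in $L^1(m)$ as $n\to\infty$.
\end{theorem}

\begin{theorem}[Limit law for empirical measures]\label{thm:empirical}
On a planar carpet, let $m_N$ be the empirical measure of $N$ independent samples from $m$, and let $\lambda_1\le\lambda_2\le\cdots$ be the positive eigenvalues of $-\Delta$. Then
\[
N\,\Wass_\beta(m_N,m)^\beta\ \longrightarrow\ \kappa\sum_{k\ge1}\frac{\xi_k^2}{\lambda_k}\qquad\text{in distribution,}
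\]
where the $\xi_k$ are independent standard Gaussian variables.
\end{theorem}

These two theorems are proved in Section~\ref{sec:flows}. We obtain neither a rate of convergence nor a closed formula for $\kappa$, and we do not treat carpets in higher dimensions.

\subsection{Related work}

Nonasymptotic forms of \eqref{eq:otto} are due to Loeper \cite{Loeper} and Peyre \cite{Peyre}. Our starting point is the graph theory of \cite{RWC}; a related connection between resistance and discrete transport appears in \cite{SS}. On metric measure spaces, Ambrosio, Gigli and Savar\'e \cite{AGS} relate the $\Wass_2$ gradient flow of entropy to the Cheeger energy through the Hopf--Lax formula. We use that formula too, but Corollary~\ref{cor:points} shows that $\Wass_2$ has the wrong scaling on a carpet.

The constructions of $\E$ in \cite{BB89,KZ,GY} pass to subsequences, the last of them by $\Gamma$-convergence. Cao and Chen \cite{CC} proved convergence of the renormalized resistances of pre-carpets. In all of these works the approximating energies are quadratic. Threshold functionals of the kind introduced by Nguyen \cite{Nguyen} are closer to ours, and weak-type characterizations of energy forms on metric spaces are given in \cite{BPY}. Our two-sided estimates in Section~\ref{sec:nonasymptotic} use the Vitali and Whitney covering arguments customary in that subject.

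Theorem~\ref{thm:rigidity} rests on three results from the literature: the uniqueness theorem \cite{BBKT}, Hino's theorem that the martingale dimension is one \cite{Hino13}, and the boundary Harnack principle \cite{Lierl,BM}. Blowing up at typical points of an energy measure is also the method of \cite{Hino13}. For semigroups of matrices, periodicity of the kind we must exclude is ruled out by continuity of cross-ratios \cite{Benoist,GU}, and this suggested our use of boundary ratios. For Theorem~\ref{thm:jko} we adapt the $L^1$-contraction principle of Jacobs, Kim and Tong \cite{JKT}. Theorem~\ref{thm:empirical} follows the linearization ansatz of \cite{CLPS,AST}, and its limit has the same form as the one-dimensional law in \cite{BGU}.

\subsection{Organization}

Section~\ref{sec:linearization} collects background on carpets, compares the dual transport functional with $\E$, and deduces Theorem~\ref{thm:main} from Theorem~\ref{thm:rigidity}. Section~\ref{sec:characterization} proves Theorem~\ref{thm:rigidity}, using only the background in Section~\ref{sec:background}. Section~\ref{sec:flows} treats gradient flows and empirical measures.

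\section{Linearization of the Wasserstein cost}\label{sec:linearization}

We first list the facts about $K$ that we use (Section~\ref{sec:background}). We then prove estimates that hold up to constants (Section~\ref{sec:nonasymptotic}) and pass to the limit (Section~\ref{sec:asymptotic}). The letter $C$ denotes constants that may change from line to line.

\subsection{Analysis on the carpet}\label{sec:background}

Let $B(x,r)$ be the closed Euclidean ball in $K$, so that $m(B(x,r))\asymp\min(r,1)^\alpha$. The boundary $\partial$ of the unit square lies in $K$. We write $K^\circ=K\setminus\partial$, $I=[0,1]\times\{0\}$ and $I^\circ=(0,1)\times\{0\}$. For a word $w=i_1\cdots i_n$ of length $|w|=n$, put
\[
\Psi_w=\Psi_{i_1}\circ\dots\circ\Psi_{i_n},\qquad K_w=\Psi_w(K),\qquad Z_wf=L^{\beta n}f\circ\Psi_w .
\]
We call $K_w$ a \emph{cell} of level $n$. The space $\F/\R$ is a separable Hilbert space with norm $\|f\|_\E=\E(f)^{1/2}$. A function $u\in\F$ is \emph{harmonic} in an open set $U\subseteq K$ if $\E(u,\varphi)=0$ for all $\varphi\in\F$ vanishing outside $U$. By truncation, it is equivalent to test only with $\varphi$ compactly supported in $U$. We use the standard calculus of strongly local Dirichlet forms \cite{FOT}, including the maximum principle, together with the following results.

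\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} \emph{Continuity and cutoffs.} One has $(\max f-\min f)^2\le C\E(f)$ on $\F$. For each ball there is $\chi\in\F$ with $0\le\chi\le1$, equal to $1$ on $B(x,r)$ and to $0$ off $B(x,2r)$, such that $\E(\chi)\le Cr^{\alpha-\beta}$. These facts follow from the heat kernel bounds of \cite{BB99}; see \cite{GHL,BBK}.
\item\label{F2} \emph{Energy measures} \cite{Hino10,Hino13}. One has $\Gamma(f)(\partial)=0$ for all $f\in\F$. The form has index one: for $f,g\in\F$, the densities with respect to a dominating measure $\omega$ satisfy $\big(\frac{d\Gamma(f,g)}{d\omega}\big)^2=\frac{d\Gamma(f)}{d\omega}\frac{d\Gamma(g)}{d\omega}$ almost everywhere. (Hino bounds the index by the spectral dimension $2\alpha/\beta$, which here is less than $2$.)
\item\label{F3} \emph{Harnack inequality} \cite{BB89,BB99}. If $u$ is nonnegative and harmonic near $B(x,Cr)$, then $\max_{B(x,r)}u\le C\min_{B(x,r)}u$.
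\item\label{F4} \emph{Boundary Harnack principle} \cite{Lierl,BM}. Let $x\in I$ and let $r$ be small. If $u,v\in\F$ vanish on $I$, and are nonnegative and harmonic off $I$ near $B(x,Cr)$, then $u(y)v(y')\le Cu(y')v(y)$ for $y,y'\in B(x,r)\setminus I$.
\end{enumerate}

The references for \ref{F4} apply because $K\setminus I$ is a uniform domain, as we briefly verify. The geodesic and Euclidean metrics on $K$ are comparable, and each segment $[0,1]\times\{L^{-n}\}$ lies in $K$. A point of height in $[L^{-n-1},L^{-n}]$ reaches height $L^{-n-1}$ by a path of length $O(L^{-n})$ that goes no lower: follow a geodesic toward $I$ and stop. From there one can move horizontally to a side of a level-$n$ cell, climb to height $L^{-n}$, and repeat. Two points are joined by ascending in this way to a height comparable to their distance, or by a geodesic if their distance is small compared with their heights.

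By \eqref{eq:selfsimilar} and \ref{F2}, energy measures do not charge the sides of cells, and
\begin{align}\label{eq:scaling}
\Gamma(f)(K_w)=\theta^{|w|}\E(Z_wf),\qquad
\E(f,\varphi)=M^{-n}\sum_{|w|=n}\E(Z_wf,\varphi\circ\Psi_w).
\end{align}
Points at distance less than $L^{-n}$ lie in intersecting cells of level $n$, so \ref{F1} gives
\begin{align}\label{eq:morrey}
|f(x)-f(y)|^2\le C|x-y|^{\beta-\alpha}\,\Gamma(f)\big(B(y,C|x-y|)\big).
\end{align}
In particular, sets of bounded energy are equicontinuous. The Leibniz rule gives the Caccioppoli inequality
\begin{align}\label{eq:cacc}
\int\chi^2\,d\Gamma(u)\le2\,\E(u,\chi^2u)+4\int u^2\,d\Gamma(\chi),\qquad u,\chi\in\F.
\end{align}

Let $\D$ consist of the functions in the domain of $\Delta$ with $\Delta f\in L^\infty$. It contains the eigenfunctions, so it is dense in $\F$. Let $N_w$ be the union of the at most nine cells of level $|w|$ that meet $K_w$, and put $e_f(w)=\theta^{-|w|}\Gamma(f)(N_w)$.

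\begin{lemma}\label{lem:compact}
The set $\mathcal K=\{Z_wf: f\in\D,\ \|\Delta f\|_\infty\le1,\ e_f(w)\le1\}$, where $w$ ranges over all words, is relatively compact in $\F/\R$.
\end{lemma}

\begin{proof}
Take a sequence of such pairs $(f_k,w_k)$. We may assume that $N=\Psi_{w_k}^{-1}(N_{w_k})$, a union of translates of $K$, does not depend on $k$. Let $\E_N$ be the sum of the forms on these translates. The functions $g_k=L^{\beta|w_k|}f_k\circ\Psi_{w_k}$ on $N$ satisfy $\E_N(g_k)\le1$. After subtracting constants and passing to a subsequence, they converge uniformly.

Fix a cutoff $\chi$ on $N$ that equals $1$ on $K$ and vanishes at distance at least $1/2$ from the unit square. Let $u=g_k-g_l$. The function $\chi^2u$ can be transplanted to any $N_{w_j}$ and extended by zero, so \eqref{eq:scaling} gives $|\E_N(g_j,\chi^2u)|\le9\|u\|_\infty$ for every $j$. By \eqref{eq:cacc}, $\E(u|_K)\le C(\|u\|_\infty+\|u\|_\infty^2)$, which tends to zero as $k,l\to\infty$.
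\end{proof}

\subsection{Nonasymptotic estimates for the dual functional}\label{sec:nonasymptotic}

For $f\in C(K)$ and a bounded weight $\rho\ge0$, define
\[
Q_\eps f(y)=\max_{x\in K}\Big\{f(x)-\frac{|x-y|^\beta}{\eps}\Big\},\qquad
G_\eps(f;\rho)=\frac1\eps\int(Q_\eps f-f)\,\rho\,dm,
\]
and $G_\eps(f)=G_\eps(f;1)$. These functionals are nonnegative and convex. Suppose that $\rho m+\eps\mu$ and $\rho m+\eps\nu$ are nonnegative measures of equal mass. Kantorovich duality \cite[Ch.~5]{Villani} then reads
\begin{align}\label{eq:duality}
\eps^{-2}\Wass_\beta(\rho m+\eps\mu,\rho m+\eps\nu)^\beta
=\max_{f\in C(K)}\Big\{\int f\,d\mu-\int Q_\eps f\,d\nu-G_\eps(f;\rho)\Big\}.
\end{align}
There is a maximizer with $f=-Q_\eps(-Q_\eps f)$ and $\int f\,dm=0$. We call any such maximizer a \emph{potential}. It satisfies $\|Q_\eps f\|_\infty\le\|f\|_\infty\le C/\eps$. We also have
\begin{align}\label{eq:Gscaling}
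G_\eps(f)=\eps^{-2}G_1(\eps f),\qquad \theta^{|w|}G_\eps(Z_wf)\le G_\eps(f;\mathbf 1_{K_w}),
\end{align}
where the inequality comes from restricting the maximum in $Q_\eps$ to $K_w$.

The distance over which mass travels varies from point to point, and the next lemma provides a way to track it.

\begin{lemma}\label{lem:scale}
For a finite measure $\xi$ on $K$, put $\bar r=\xi(K)^{1/(\alpha+\beta)}$ and
\[
r_\xi(x)=\sup\big\{s-\tfrac1{100}|x-z|\ :\ z\in K,\ s\ge0,\ \xi(B(z,s))\ge s^{\alpha+\beta}\big\}.
\]
Then $r_\xi$ is $\frac1{100}$-Lipschitz, $0\le r_\xi\le\bar r$, and $\xi(B(x,s))<s^{\alpha+\beta}$ for $s>r_\xi(x)$. For every Borel set $A$,
\[
\int_Ar_\xi^\beta\,dm\le C\,\xi\big(\{x:\dist(x,A)\le C\bar r\}\big).
\]
\end{lemma}

\begin{proof}
Only the last claim needs proof. For each $x\in A$ with $r_\xi(x)>0$, choose an eligible pair $(z,s)$ with $x\in B(z,100s)$ and $r_\xi(x)\le2s$. Vitali's lemma selects disjoint balls $B(z_i,100s_i)$ such that each chosen ball lies in some $B(z_i,500s_i)$ with $s\le2s_i$. Hence
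\[
\int_Ar_\xi^\beta\,dm\le\sum_i(4s_i)^\beta m(B(z_i,500s_i))\le C\sum_is_i^{\alpha+\beta}\le C\sum_i\xi(B(z_i,s_i)).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:bounds}
The following hold with constants depending only on $(K,\E)$.
\begin{enumerate}[label=(\roman*)]
\item If $f\in\F$ and $A$ is closed, then $\limsup_{\eps\to0}G_\eps(f;\mathbf 1_A)\le C\,\Gamma(f)(A)$.
\item If $f\in C(K)$ and $G:=G_\eps(f)\le\eps^{-2}$, then there is $\tilde f\in\F$ with
\[
\E(\tilde f)\le CG,\qquad\|f-\tilde f\|_{L^1}\le C\eps G .
\]
If also $f=-Q_\eps(-Q_\eps f)$, then $\|f-\tilde f\|_\infty\le C\eps^{\frac{\beta-\alpha}{\beta+\alpha}}G^{\frac\beta{\beta+\alpha}}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $\xi=\Lambda\Gamma(f)$, where $\Lambda$ is a large constant. For $x\ne y$ put $s=\max(|x-y|,r_\xi(y))$. By \eqref{eq:morrey} and Lemma~\ref{lem:scale}, $f(x)-f(y)\le C\Lambda^{-1/2}s^\beta\le s^\beta$. Therefore
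\begin{align}\label{eq:pointwise}
0\le Q_1f-f\le r_\xi^\beta\le C\,\E(f)^{\beta/(\alpha+\beta)}.
\end{align}
Apply this to $\eps f$ and integrate over $A$ using Lemma~\ref{lem:scale}. The neighborhood of $A$ in that lemma shrinks to $A$ as $\eps\to0$.

(ii) By \eqref{eq:Gscaling} we may take $\eps=1$. If $G=0$, then $|f(x)-f(y)|\le|x-y|^\beta$ for all $x,y$, so $f$ is constant. Otherwise let $\xi=(Q_1f-f+G)\,m$ and $r=r_\xi$. Then $0<r\le CG^{1/(\alpha+\beta)}\le C$ and $\int r^\beta dm\le CG$.

Choose a maximal disjoint family of balls $B(x_i,r_i)$ with $r_i=r(x_i)$. It is finite. Because $r$ is $\frac1{100}$-Lipschitz, the balls $B(x_i,3r_i)$ cover $K$, we have $r\asymp r_i$ on $B_i:=B(x_i,6r_i)$, and each $B_i$ meets boundedly many others. Normalizing the cutoffs of \ref{F1} gives a partition of unity $\chi_i$, supported in $B_i$, with $\E(\chi_i)\le Cr_i^{\alpha-\beta}$. Let $a_i$ be the mean of $f$ on $B_i$, and set $\tilde f=\sum_ia_i\chi_i$.

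By Lemma~\ref{lem:scale}, the mean of $Q_1f-f$ on $B_i$ is at most $Cr_i^\beta$. Average the inequality $f(x)\le Q_1f(y)+|x-y|^\beta$ over one or both variables. This gives $|a_i-a_j|\le Cr_i^\beta$ whenever $B_i$ meets $B_j$, and
\begin{align}\label{eq:sandwich}
f\le\tilde f+Cr^\beta,\qquad Q_1f\ge\tilde f-Cr^\beta .
\end{align}
By locality, $\E(\tilde f)\le C\sum_ir_i^{2\beta}r_i^{\alpha-\beta}\le C\int r^\beta dm\le CG$. By \eqref{eq:sandwich}, $|f-\tilde f|\le Q_1f-f+Cr^\beta$, which gives the $L^1$ bound. Finally, if $f=-Q_1(-Q_1f)$, then \eqref{eq:sandwich} and \eqref{eq:pointwise} for $-\tilde f$ give
\[
f\ge-Q_1(-\tilde f)-C\max r^\beta\ge\tilde f-CG^{\beta/(\alpha+\beta)}.
\]
The matching upper bound is contained in \eqref{eq:sandwich}.
\end{proof}

\subsection{Passage to the limit}\label{sec:asymptotic}

Let $\eps_n\to0$. We write $G_{\eps_n}\to F$ for $\Gamma$-convergence in $C(K)$. This means that $\liminf G_{\eps_n}(f_n)\ge F(f)$ whenever $f_n\to f$ uniformly, and that each $f$ has a \emph{recovery sequence} $f_n\to f$ with $G_{\eps_n}(f_n)\to F(f)$. Since $C(K)$ is separable, every sequence has a $\Gamma$-convergent subsequence \cite[Ch.~8]{DalMaso}. Note that $f_n\to f$ implies $Q_{\eps_n}f_n\to f$ uniformly. We set $\E=\infty$ off $\F$.

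\begin{lemma}\label{lem:limits}
If $G_{\eps_n}\to F$, then $F=c\,\E$ for some $c\in(0,\infty)$.
\end{lemma}

\begin{proof}
We check the hypotheses of Theorem~\ref{thm:rigidity}. Convexity and symmetry pass to the limit. Proposition~\ref{prop:bounds} and lower semicontinuity of $\E$ give $C^{-1}\E\le F\le C\E$. Since $Q_\eps(-Q_\eps f)\le-f$, we have $G_\eps(-Q_\eps f)\le G_\eps(f)$, and hence $F$ is even. The inequality ``$\ge$'' in \eqref{eq:fixedpoint} follows from \eqref{eq:Gscaling}.

For the reverse inequality, fix $f\in\F$ and $\eta>0$. Let $\Sigma_\delta$ be the closed $\delta$-neighborhood of the sides of the level-one cells. By \ref{F2} we can choose $\delta$ with $\Gamma(f)(\Sigma_{3\delta})<\eta$. Choose $\chi\in\F$ with $\chi\ge0$ and $\E(\chi)<\eta$ that vanishes on $\Sigma_\delta$ and equals a positive constant off $\Sigma_{2\delta}$. Take $g_n^i\in C(K_i)$ such that $Z_ig_n^i$ is a recovery sequence for $Z_if$, and define
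\[
f_n=\operatorname{median}(f-\chi,\ g_n^i,\ f+\chi)\quad\text{on }K_i .
\]
Then $f_n$ is continuous and tends uniformly to $f$. It equals $f$ on $\Sigma_\delta$, and for large $n$ it equals $g_n^i$ on $K_i\setminus\Sigma_{2\delta}$.

The maximum in $Q_{\eps_n}f_n(y)$ is attained within distance $O(\eps_n^{1/\beta})$ of $y$. For large $n$, it is therefore attained in the cell of $y$ unless both points lie in $\Sigma_\delta$. An increment of a median is at most the largest increment of its three arguments. Hence
\[
G_{\eps_n}(f_n)\le\theta\sum_iG_{\eps_n}(Z_ig_n^i)+\sum_\pm G_{\eps_n}(f\pm\chi;\mathbf 1_{\Sigma_{3\delta}}).
\]
Proposition~\ref{prop:bounds}(i) now gives $F(f)\le\theta\sum_iF(Z_if)+C\eta$, and we let $\eta\to0$.
\end{proof}

\begin{proposition}\label{prop:costs}
Let $\eps_n\to0$, and let the bounded weights $\rho_n$ have a common positive lower bound. Let $\mu_n,\nu_n$ be signed measures of uniformly bounded variation such that $\rho_nm+\eps_n\mu_n$ and $\rho_nm+\eps_n\nu_n$ are nonnegative and have equal mass. Let $f_n$ be corresponding potentials.
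\begin{enumerate}[label=(\roman*)]
\item The sequence $(f_n)$ is relatively compact in $C(K)$.
\item Suppose that $G_{\eps_n}\to c\,\E$, that $\rho_n\to\rho\in C(K)$ uniformly, and that $\mu_n\to\mu$ and $\nu_n\to\nu$ weakly. Then the values \eqref{eq:duality} converge to
\begin{align}\label{eq:limitproblem}
\max_{f\in\F}\Big\{\int f\,d(\mu-\nu)-c\int\rho\,d\Gamma(f)\Big\}=\frac1{4c}\Resis_\rho(\mu,\nu),
\end{align}
and every limit point of $(f_n)$ attains this maximum.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Put $G=G_{\eps_n}(f_n)$. The value \eqref{eq:duality} is nonnegative, so $G\le C\|f_n\|_\infty\le C/\eps_n$. Thus Proposition~\ref{prop:bounds}(ii) applies for large $n$, and with \ref{F1} it gives
\[
G\le C\|f_n\|_\infty\le CG^{1/2}+CG^{\beta/(\alpha+\beta)}.
\]
So $G$ stays bounded. The $\tilde f_n$ then have bounded energy and $\|f_n-\tilde f_n\|_\infty\to0$, which proves compactness.

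(ii) Let $g_n\to g$ uniformly with $G_{\eps_n}(g_n)$ bounded. Then $g\in\F$, and by \eqref{eq:scaling} and \eqref{eq:Gscaling},
\[
\liminf G_{\eps_n}(g_n;\mathbf 1_{K_w})\ge c\,\Gamma(g)(K_w)\quad\text{for every }w.
\]
For a recovery sequence, the sum over the cells of a given level converges to $c\,\E(g)$, so each term converges to its lower bound. Now approximate $\rho$ uniformly by functions that are constant on cells. We obtain $\liminf G_{\eps_n}(g_n;\rho_n)\ge c\int\rho\,d\Gamma(g)$, with convergence to this value for recovery sequences. Inserting recovery sequences in \eqref{eq:duality} bounds the values from below. Inserting convergent subsequences of $(f_n)$ bounds them from above and identifies the limit points.
\end{proof}

It remains to show that $c$ does not depend on the sequence. We do this by transferring an estimate from one small value of $\eps$ to all much smaller values.

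\begin{lemma}\label{lem:constant}
If $s_n\to0$, $\eps_n\to0$, $G_{s_n}\to c\,\E$ and $G_{\eps_n}\to c'\E$, then $c=c'$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove $c'\ge c$. Fix a nonconstant $f\in\D$ with $\|\Delta f\|_\infty\le1$, and fix $\eta\in(0,1)$. Constants below do not depend on $\eta$. By Lemma~\ref{lem:compact}, there are $v_1,\dots,v_J\in\D$ such that each element of $\mathcal K$ is within $\eta$ of some $v_j$ in $\|\cdot\|_\E$. Put $h_j=-\Delta v_j$. Apply Proposition~\ref{prop:costs} along $(s_n)$ with $\rho_n=1$, $\mu_n=2c\,h_jm$ and $\nu_n=0$. It provides a value $s=s_n$ with $s\max_j\|h_j\|_\infty\le\eta$ and
\begin{align}\label{eq:onescale}
G_s(g)\ge2c\int g\,h_j\,dm-c\,\E(v_j)-\eta\qquad\text{for all }g\in C(K)\text{ and all }j.
\end{align}

Let $\eps=\eps_n$ be so small that $t=\eps/s$ satisfies $t\le1$ and $t^2\E(f)\le\theta$. Choose $k$ with $L^{-\beta k}\le t^2$. Subdivide $K$ into cells, stopping at $w$ as soon as $t^2e_f(w)>\theta$ or $|w|=k$. Let $\mathcal S$ be the set of stopped words. Since $N_{wi}\subseteq N_w$, we have $e_f(wi)\le\theta^{-1}e_f(w)$. Hence $tZ_wf\in\mathcal K$ for each $w\in\mathcal S$, and we can pick $j(w)$ with $\|tZ_wf-v_{j(w)}\|_\E\le\eta$. We claim that
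\begin{align}\label{eq:count}
\sum_{w\in\mathcal S}\theta^{|w|}\le Ct^2 .
\end{align}
Words of length $k$ contribute at most $L^{-\beta k}$. From the others, taken in order of increasing length, select greedily a family with disjoint sets $N_w$. Assign each word $w'$ to a selected $w$ such that $|w|\le|w'|$ and $N_w$ meets $N_{w'}$. Since $\theta^{|w'|}=L^{-\beta|w'|}m(K_{w'})$, the words assigned to $w$ contribute at most $C\theta^{|w|}$. By the stopping rule this is at most $Ct^2\Gamma(f)(N_w)$, and \eqref{eq:count} follows.

Let $g=g_n$ be a recovery sequence for $f$ along $(\eps_n)$. Proposition~\ref{prop:bounds}(ii) gives $\tilde g$ with $\E(\tilde g)\le C$ and $\|g-\tilde g\|_{L^1}\le C\eps$. By \eqref{eq:Gscaling} and \eqref{eq:onescale},
\[
G_\eps(g)\ge t^{-2}\sum_{w\in\mathcal S}\theta^{|w|}G_s(tZ_wg)
\ge t^{-2}\sum_{w\in\mathcal S}\theta^{|w|}\Big(2ct\int Z_wg\;h_{j(w)}\,dm-c\,\E(v_{j(w)})-\eta\Big).
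\]
Replacing $g$ by $\tilde g$ changes the right-hand side by at most $2ct^{-1}\max_j\|h_j\|_\infty\|g-\tilde g\|_{L^1}\le C\eta$. The integrals then equal $\E(Z_w\tilde g,v_{j(w)})$. Replacing each $v_{j(w)}$ by $tZ_wf$ costs at most another $C\eta$, by \eqref{eq:count} and the Cauchy--Schwarz inequality. Thus
\[
G_\eps(g)\ge2c\,\E(\tilde g,f)-c\,\E(f)-C\eta .
\]
As $n\to\infty$, we have $\E(\tilde g,f)=-\int\tilde g\,\Delta f\,dm\to\E(f)$. Hence $c'\E(f)\ge c\,\E(f)-C\eta$, and we let $\eta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:limits} and~\ref{lem:constant}, there is a single $c$ such that $G_{\eps_n}\to c\,\E$ for every sequence $\eps_n\to0$. Put $\kappa=1/(4c)$. Proposition~\ref{prop:costs} gives the asserted limit along all weakly convergent sequences $(\mu_n,\nu_n)$. Since $\Prob(K)^2$ is compact, the convergence is uniform.
\end{proof}

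\begin{proof}[Proof of Corollary~\ref{cor:points}]
The case $p=\beta$ is Theorem~\ref{thm:main}. By Proposition~\ref{prop:costs}(i), the potentials $f$ stay bounded as $\eps\to0$. On the support of an optimal plan we have $|z-z'|^\beta=\eps(f(z)-Q_\eps f(z'))\le C\eps$. This gives $\Wass_p^p=o(\Wass_\beta^\beta)$ for $p>\beta$. If $p<\beta$ and $T>0$ is fixed, then for small $\eps$ and all $z,z'$,
\[
T\eps\big(f(z)-Q_\eps f(z')\big)\le T\min(|z-z'|^\beta,C\eps)\le|z-z'|^p .
\]
By duality, $\Wass_p^p\ge T\,\Wass_\beta^\beta$.
\end{proof}

\section{Characterization of the Dirichlet form}\label{sec:characterization}

This section proves Theorem~\ref{thm:rigidity}. In Section~\ref{sec:blowup} we reduce it to a statement about harmonic functions, Proposition~\ref{prop:nondiscrete}. That statement is proved by an analysis of boundary fluxes (Section~\ref{sec:flux}) followed by a combinatorial argument (Section~\ref{sec:combinatorial}).

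\subsection{Reduction to harmonic functions}\label{sec:blowup}

Call $F$ \emph{admissible} if it satisfies the hypotheses of Theorem~\ref{thm:rigidity}. Fix a countable $\mathbb Q$-linear subspace $\D_0\subseteq\D$ that is dense in $\F$. List its nonconstant elements as $\psi_1,\psi_2,\dots$, and put $\omega=\sum_k2^{-k}\Gamma(\psi_k)/\E(\psi_k)$. Every energy measure is absolutely continuous with respect to $\omega$. At $\omega$-almost every point, take the first $k$ for which $d\Gamma(\psi_k)/d\omega>0$, and set
\[
Df=\frac{d\Gamma(f,\psi_k)}{d\omega}\Big(\frac{d\Gamma(\psi_k)}{d\omega}\Big)^{-1/2}.
\]
Then $D:\F\to L^2(\omega)$ is linear, and $\Gamma(f)=(Df)^2\omega$ by \ref{F2}. We regard $Df$ as a scalar derivative. For $x$ outside the sides of all cells, let $w_n(x)$ be the word of length $n$ whose cell contains $x$.

\begin{lemma}\label{lem:density}
For each admissible $F$ there is a measurable function $\Phi(x,s)\asymp s^2$, continuous and even in $s\in\R$, such that
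\[
\theta^{|w|}F(Z_wf)=\int_{K_w}\Phi(x,Df(x))\,d\omega(x)\qquad\text{for all }f\in\F\text{ and all }w.
\]
\end{lemma}

\begin{proof}
Convexity and the bound $0\le F\le C\E$ imply
\begin{align}\label{eq:lipschitz}
|F(f)-F(g)|\le C\|f-g\|_\E\,(\|f\|_\E+\|g\|_\E).
\end{align}
By \eqref{eq:fixedpoint}, the sequence $\theta^nF(Z_{w_n(x)}f)/\omega(K_{w_n(x)})$ is a martingale under $\omega$. It is comparable to the conditional expectations of $(Df)^2$, so it converges almost everywhere and in $L^1$ to some $\Phi_f\asymp(Df)^2$. Applying \eqref{eq:lipschitz} on each cell gives
\[
|\Phi_f-\Phi_g|\le C|Df-Dg|\,(|Df|+|Dg|)\quad\text{almost everywhere.}
\]
For almost every $x$, the set $\{Df(x):f\in\D_0\}$ is a nonzero $\mathbb Q$-subspace of $\R$, and hence dense. The rule $\Phi(x,Df(x))=\Phi_f(x)$ for $f\in\D_0$ therefore extends to a continuous even function of $s$. By density, the representation holds for all $f\in\F$.
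\end{proof}

Let $\Harm$ be the space of functions in $\F$ that are harmonic in $K^\circ$. Call a cell \emph{interior} if it lies in $K^\circ$. For $g\in\Harm$, put
\[
\G(g)=\{(Z_wg)\circ\iota\ :\ K_w\text{ interior},\ \iota\text{ a symmetry of the square}\}\subseteq\Harm .
\]
This family is closed under symmetries and under every $Z_w$. If $g$ is nonconstant, then $\G(g)$ contains a nonconstant function, because $\Gamma(g)(\partial)=0$.

\begin{proposition}\label{prop:nondiscrete}
Let $g\in\Harm$ be nonconstant. There is no closed countable set $\Xi\subseteq\R$ such that all $v_1,v_2,v_3,v_4\in\G(g)$ satisfy
\begin{align}\label{eq:discrete}
\frac{Dv_1-Dv_2}{Dv_3-Dv_4}\in\Xi\qquad\omega\text{-almost everywhere on }\{Dv_3\ne Dv_4\}.
\end{align}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:rigidity}, assuming Proposition~\ref{prop:nondiscrete}]
Fix a nonconstant $f\in\D_0$. For $t>0$, put $a_t(x)=\Phi(x,tDf(x))/(tDf(x))^2$ wherever $Df(x)\ne0$. For $\Gamma(f)$-almost every $x$, the words $w_n=w_n(x)$ have three properties.
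\begin{enumerate}[label=(\alph*)]
\item $\E(Z_{w_n}f)\to\infty$. Indeed, the level-$n$ cells with $\E(Z_wf)\le n$ have total energy at most $nL^{-\beta n}$, and the Borel--Cantelli lemma applies.
\item $\liminf e_f(w_n)/\E(Z_{w_n}f)<\infty$. Indeed, this ratio has $\Gamma(f)$-integral at most $9\E(f)$, and Fatou's lemma applies.
\item For every rational $t>0$, the $\Gamma(f)$-mean of $|a_t-a_t(x)|$ over $K_{w_n}$ tends to $0$. This follows from martingale convergence.
\end{enumerate}
Fix such an $x$ and write $A(t)=a_t(x)$. We show that the continuous function $A$ is constant.

Put $b_n=e_f(w_n)^{1/2}$, $g_n=b_n^{-1}Z_{w_n}f$ and $F_n(u)=b_n^{-2}F(b_nu)$. By (a), $g_n\in\mathcal K$ for large $n$. By (b) and Lemma~\ref{lem:compact}, a subsequence converges in $\F/\R$ to a nonconstant $g$. Since $\|\Delta f\|_\infty/b_n\to0$, \eqref{eq:scaling} shows that $g\in\Harm$. The $F_n$ are admissible with uniform constants. By \eqref{eq:lipschitz} and separability, a further subsequence converges pointwise to an admissible $F'$. For every word $w$ and rational $t>0$, Lemma~\ref{lem:density} gives
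\[
\theta^{|w|}\big|F_n(tZ_wg_n)-A(t)t^2\E(Z_wg_n)\big|
\le\frac{t^2}{\Gamma(f)(K_{w_n})}\int_{K_{w_n}}|a_t-A(t)|\,d\Gamma(f).
\]
The right-hand side tends to $0$ by (c). Hence $F'(tZ_wg)=A(t)t^2\E(Z_wg)$ for all $w$ and, by continuity, all $t>0$. By symmetry the same identity holds with any $v\in\G(g)$ in place of $g$. If $\Phi'$ is the integrand of $F'$, then for almost every $y$ with $Dv(y)\ne0$,
\begin{align}\label{eq:profile}
\Phi'(y,s)=s^2A\big(s/|Dv(y)|\big)\qquad\text{for all }s>0 .
\end{align}

Suppose that $A$ is not constant. Its multiplicative periods form a proper closed subgroup of $(0,\infty)$, so they lie in $q^{\mathbb Z}$ for some $q>1$. By \eqref{eq:profile}, for $v,v'\in\G(g)$ we have $|Dv/Dv'|\in q^{\mathbb Z}$ almost everywhere on the set where both derivatives are nonzero. Let $P=\{1,2\}\cup\{1\pm q^{-j}:j\ge1\}$, a countable compact subset of $(0,2]$. Then \eqref{eq:discrete} holds with the closed countable set
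\[
\Xi=\{0\}\cup\{\pm q^kp/p':k\in\mathbb Z,\ p,p'\in P\}.
\]
This contradicts Proposition~\ref{prop:nondiscrete}, so $A$ is constant.

Letting $f$ range over $\D_0$, we conclude that $\Phi(x,s)=a(x)s^2$ for $\omega$-almost every $x$, where $a\asymp1$. Thus $F(f)=\int a\,d\Gamma(f)$ is a regular Dirichlet form with domain $\F$. It is invariant under the symmetries of the square, and \eqref{eq:fixedpoint} now reduces to \eqref{eq:selfsimilar}. The uniqueness theorem stated in the introduction shows that $F$ is a multiple of $\E$.
\end{proof}

\subsection{Fluxes through the sides of cells}\label{sec:flux}

Let $\F_I$ consist of the $\varphi\in\F$ that vanish near the three closed sides of the square other than $I$. For $u\in\Harm$, define its \emph{flux through $I$} by
\[
\flux_u(\varphi)=\E(u,\varphi),\qquad\varphi\in\F_I .
\]
By harmonicity, this depends only on $\varphi|_I$. Put $\Harm_0=\{u\in\Harm:u|_I=0\}$. Let $h\in\Harm_0$ equal $1$ on the top side and be harmonic off the top and bottom sides. Since $K\setminus I$ is connected, \ref{F3} gives $h>0$ off $I$.

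\begin{lemma}\label{lem:boundary}
Let $u\in\Harm_0$.
\begin{enumerate}[label=(\roman*)]
\item The limit $\ell_u(x)=\lim_{y\to x,\,y\notin I}u(y)/h(y)$ exists and is continuous on $I^\circ$. It is positive if $u>0$ off $I$.
\item If $\ell_u>0$ on an open interval $I'\subseteq I^\circ$, then $-\flux_u$ is given by a nonnegative Radon measure on $I'$, for test functions with $I\cap\supp\varphi\subseteq I'$. If $\ell_u\equiv0$, then $\flux_u=0$.
\item Let $u_0\in\Harm_0$ be positive off $I$. If $Du/Du_0$ lies in a closed set $\Xi$ almost everywhere on $\{Du_0\ne0\}$, then $\ell_u/\ell_{u_0}$ takes its values in $\Xi$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take a small open ball $B$ about $x\in I^\circ$. Let $v$ be harmonic in $B\setminus I$ and equal to $|u|$ elsewhere. Then $|u|\le v$ by the maximum principle, and $v\le Ch$ near $x$ by \ref{F4}. So $u/h$ is bounded near $x$. Let $a$ be its infimum on $B(x,2Cr)\setminus I$, and apply \ref{F4} to $u-ah$ and $h$. This shows that the oscillation of $u/h$ on $B(x,r)\setminus I$ is at most $1-1/C$ times its oscillation on $B(x,2Cr)\setminus I$. The limit therefore exists and is continuous. Its positivity also follows from \ref{F4}.

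(ii) Let $\varphi\ge0$ be such a test function. After multiplying it by a cutoff, without changing its values on $\partial$, we may assume that $u\ge0$ near $\supp\varphi$. For $t>0$, the function $\hat u=u-\min(t\varphi,u^+)$ agrees with $u$ on $\partial$. It equals $(u-t\varphi)^+$ near $\supp\varphi$ and $u-t\varphi$ off $\supp\varphi$. Therefore $\E(u)\le\E(\hat u)\le\E(u-t\varphi)$, and letting $t\to0$ gives $\flux_u(\varphi)\le0$. The Riesz theorem yields the measure. If $\ell_u\equiv0$, apply this to $th\pm u$ and let $t\downarrow0$.

(iii) Suppose that $a=\ell_u(x)/\ell_{u_0}(x)$ has distance $\delta>0$ from $\Xi$. Then $\Gamma(u-au_0)\ge\delta^2\Gamma(u_0)$. Put $S(r)=\max_{B(x,r)}u_0$, so that $\max_{B(x,r)}|u-au_0|=o(S(r))$ as $r\to0$. Apply \eqref{eq:morrey} to $u_0$, and then \eqref{eq:cacc} to $u-au_0$ with a cutoff from \ref{F1}. The first term on the right of \eqref{eq:cacc} vanishes, because the test function is zero on $\partial$. We get
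\[
S(r)^2\le Cr^{\beta-\alpha}\Gamma(u_0)(B(x,Cr))\le C\delta^{-2}r^{\beta-\alpha}\Gamma(u-au_0)(B(x,Cr))=o\big(S(2Cr)^2\big).
\]
Hence $S(r)$ decays faster than every power of $r$. On the other hand, chaining \ref{F3} along the ascending paths of Section~\ref{sec:background} bounds $S(r)$ from below by a power of $r$. This is a contradiction.
\end{proof}

Points of $K$ have positive capacity, so current could in principle pass through the corner of a cell. The next lemma will exclude this.

\begin{lemma}\label{lem:atoms}
Let $u\in\F$ vanish on $I$. Suppose that $\E(u,\varphi)=\int\varphi\,d\xi$ for all $\varphi\in\F$, where $\xi$ is a finite signed measure. Then $\xi$ has no atom at either endpoint of $I$.
\end{lemma}

\begin{proof}
By symmetry it suffices to consider the origin. Let $K^{(k)}=L^{-k}K$, and let $S_k$ be the union of its top and right sides. Choose $\varphi_n\in\F$, harmonic off $I$, such that $0\le\varphi_n\le1$, $\varphi_n(0)=1$ and $\varphi_n=0$ on $I\setminus K^{(n)}$. Then $\int\varphi_n\,d\xi=\E(u,\varphi_n)=0$. It is enough to show that $\varphi_n\to0$ pointwise away from the origin.

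Choose a barrier $b\in\F$ with $0\le b\le1$ that equals $1$ on $K^{(2)}\cup S_0$, vanishes at $(1/L,0)$, and is harmonic off $I\cup K^{(2)}\cup S_0$. Applying \ref{F3} to $1-b$ along the connected set $S_1\setminus I$ shows that $b_0:=\max_{S_1}b<1$.

Put $s_k=\max_{S_k}\varphi_n$. For $k\le n$, the maximum principle gives $\varphi_n\le s_k$ off $K^{(k)}$. For $1\le k<n$, it also gives $\varphi_n\le s_{k+1}\,b(L^{k-1}\,\cdot)$ on $K^{(k-1)}\setminus K^{(k+1)}$. Hence $s_k\le b_0s_{k+1}$, and so $\varphi_n\le b_0^{\,n-k}$ off $K^{(k)}$.
\end{proof}

\begin{lemma}\label{lem:onemeasure}
Let $g\in\Harm$ be nonconstant, and suppose that \eqref{eq:discrete} holds for a closed countable set $\Xi$. Then there is a probability measure $\sigma$ on $I^\circ$, symmetric about the midpoint, with the following property. If $\sigma_{\rm t},\sigma_{\rm b},\sigma_{\rm l},\sigma_{\rm r}$ are its copies on the top, bottom, left and right sides, then each $v\in\G(g)$ has coefficients $c_j(v)\in\R$ such that
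\begin{align}\label{eq:fourfluxes}
\E(v,\varphi)=\sum_{j\in\{{\rm t,b,l,r}\}}c_j(v)\int\varphi\,d\sigma_j\qquad\text{for all }\varphi\in\F.
\end{align}
\end{lemma}

\begin{proof}
Write $\G=\G(g)$ and $\mathcal U=\{v-v':v,v'\in\G,\ v=v'\text{ on }I\}\subseteq\Harm_0$.

\emph{Step 1: reflection.} Let $v\in\G$. Then $I$ corresponds to a side of an interior cell. If no other cell of that level shares this side, test functions from $\F_I$ extend by zero, and harmonicity of $g$ gives $\flux_v=0$. Otherwise the neighboring cell, reflected across the side, gives a function $v'$ with $v'=v$ on $I$. Extending test functions by even reflection gives $\flux_v+\flux_{v'}=0$, so that $2\flux_v=\flux_{v-v'}$.

The neighbor need not be interior. However, $Z_w(v-v')\in\mathcal U$ for every sufficiently long word $w$ whose cell has its bottom side in $I$. Every interior subcell of the neighbor gives an element of $\G$, and these subcells cover a neighborhood of the shared side in it. We will use this at the end of Step 2.

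\emph{Step 2: all fluxes are proportional.} We first show that there is a finite measure $\sigma\ge0$ on $I^\circ$ with $\flux_u\in\R\sigma$ for all $u\in\mathcal U$. If $\ell_u\equiv0$ for all $u\in\mathcal U$, take $\sigma=0$, by Lemma~\ref{lem:boundary}(ii). Otherwise some $u\in\mathcal U$ has $\ell_u>0$ on an open interval $I'$. Choose a small cell with $\Psi_w(I)\subseteq I'$ and $u>0$ on $K_w\setminus I$. Then $u_0=Z_wu$ belongs to $\mathcal U$ and is positive off $I$. The measure $\sigma=-\flux_{u_0}$ is finite, being a rescaled restriction of $-\flux_u$ to a relatively compact part of $I'$.

For any $u\in\mathcal U$, the function $\ell_u/\ell_{u_0}$ is continuous on the interval $I^\circ$. By \eqref{eq:discrete} and Lemma~\ref{lem:boundary}(iii), it takes values in the countable set $\Xi$. It is therefore a constant $a$, and Lemma~\ref{lem:boundary}(ii) applied to $u-au_0$ gives $\flux_u=-a\sigma$.

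The same conclusion holds for the difference $u=v-v'$ in Step 1, even when the neighbor is not interior. Suppose first that $u_0$ exists. For all long words $w$ of a fixed length along $I$, both $Z_wu$ and $Z_wu_0$ lie in $\mathcal U$. The ratio $Du/Du_0=d\Gamma(u,u_0)/d\Gamma(u_0)$ is preserved by rescaling, so it lies in $\Xi$ almost everywhere near $I$. This is all that the proof of Lemma~\ref{lem:boundary}(iii) uses, and the preceding argument applies. If instead $\ell$ vanishes on all of $\mathcal U$, then $\ell_{Z_wu}\equiv0$ for these words. Since $\ell_{Z_wh}>0$, it follows that $\ell_u$ vanishes off a finite set, and hence everywhere. In both cases $\flux_v\in\R\sigma$ for every $v\in\G$.

\emph{Step 3: corners.} Define the $\sigma_j$ by rotating $\sigma$. By Step 2 and a partition of unity, \eqref{eq:fourfluxes} holds when $\varphi$ vanishes near the four corners. By truncation it holds when $\varphi$ vanishes at the corners. Thus $\E(v,\cdot)$ is a finite signed measure, equal to the right-hand side of \eqref{eq:fourfluxes} plus atoms at the corners.

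Consider a corner $z$ of an interior cell. By \eqref{eq:scaling}, passing to the subcell at $z$ only multiplies the atom by $M$. We may therefore work at a level where all cells containing $z$ are interior. If two of them share a side, Lemma~\ref{lem:atoms} applied to $v-v'$ shows that their atoms at $z$ are equal. The border and $2\times2$ conditions of Definition~\ref{def:carpet} imply, by induction on the level, that the cells containing $z$ are connected through common sides. So all their atoms at $z$ are equal. Testing the harmonicity of $g$ with cutoffs shrinking to $z$ shows that these atoms sum to zero. They all vanish, and \eqref{eq:fourfluxes} holds.

Since $\G$ contains a nonconstant function, some $\flux_v$ is nonzero. We can thus normalize $\sigma$ to have mass one. Reflecting this $v$ shows that the reflection of $\sigma$ is a multiple of $\sigma$, so $\sigma$ is symmetric.
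\end{proof}

\subsection{A combinatorial obstruction}\label{sec:combinatorial}

\begin{proof}[Proof of Proposition~\ref{prop:nondiscrete}]
Suppose that $\Xi$ exists. Let $\mathcal X\subseteq\Harm$ be the span of $\G(g)$ and the constants. It is closed under symmetries and under passing to the \emph{pieces} $v^{ij}=v\circ\Psi_{(i,j)}$, $(i,j)\in\mathcal I$. By Lemma~\ref{lem:onemeasure}, every $v\in\mathcal X$ satisfies \eqref{eq:fourfluxes}. Its four coefficients sum to zero and determine $v$ up to a constant.

Testing near the relative interior of a side of a level-one cell gives three conservation rules. Two pieces have opposite coefficients on a common side. A coefficient on a side facing a removed square is zero. If $c_{\rm l}(v)=0$, then $c_{\rm l}(v^{0j})=0$ for all $j$. Put
\[
V(v)=c_{\rm t}(v)-c_{\rm b}(v),\qquad H(v)=c_{\rm r}(v)-c_{\rm l}(v).
\]

\emph{Step 1: a vertical flow.} Suppose that $V\equiv0$ on $\mathcal X$. Then $H\equiv0$ by symmetry, so the four coefficients of any element have the same absolute value. For $v\in\mathcal X$, a piece next to a removed square then has all coefficients zero. This property spreads through common sides to every piece, so $v$ is constant. That is impossible for all $v\in\mathcal X$, and hence $V\not\equiv0$.

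Let $R(x_1,x_2)=(x_1,1-x_2)$. Since $\sigma$ is symmetric, $v-v\circ R$ has coefficients $(c_{\rm t},c_{\rm b},c_{\rm l},c_{\rm r})=V(v)\,(1,-1,0,0)$. There is therefore a unique $v_0\in\mathcal X$ with coefficients $(1,-1,0,0)$ and $v_0\circ R=-v_0$. It is invariant under $x_1\mapsto1-x_1$, and
\begin{align}\label{eq:odd}
v-v\circ R=V(v)\,v_0\qquad\text{for all }v\in\mathcal X.
\end{align}

We claim that $v_0$ is not constant on the left side. Since $v_0$ vanishes on $\{x_2=1/2\}$, the function $\varphi=\max(-v_0,0)\mathbf 1_{\{x_2>1/2\}}$ lies in $\F$. It satisfies $-\E(\varphi)=\E(v_0,\varphi)=\int\varphi\,d\sigma_{\rm t}\ge0$, so it vanishes. Thus $v_0$ is nonnegative and harmonic in $K\cap\{1/2<x_2<1\}$. If it were constant on the left side, that constant would be $0$. By \ref{F3}, $v_0$ would then vanish on each segment $[0,1]\times\{1-L^{-k}\}$, $k\ge1$, and hence on the top and bottom sides. This would give $\E(v_0)=0$, which is false.

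\emph{Step 2: matching traces.} If $v,v'\in\mathcal X$ satisfy $v(1,\cdot)=v'(0,\cdot)$, then \eqref{eq:odd} and the claim give $V(v)=V(v')$. If $v(0,\cdot)$ is constant, they give $V(v)=0$. Using also the reflection in the diagonal, we obtain:
\begin{enumerate}[label=(\alph*)]
\item horizontally adjacent pieces have the same $V$;
\item vertically adjacent pieces have the same $H$;
\item an element that is constant on its bottom side has $H=0$.
\end{enumerate}

\emph{Step 3: the left column.} By (b), $H(v_0^{0j})$ does not depend on $j$. Since $v_0$ is odd under $R$, we have $H(v_0^{0,L-1})=-H(v_0^{00})$, so the common value is $0$. The left coefficients of these pieces vanish, and hence so do the right ones. By conservation, there is a single number $t$ with
\[
v_0^{0j}=t\,v_0+\text{const},\qquad0\le j<L .
\]
Here $t\ne0$, because $v_0$ is not constant on the left side. Matching two consecutive pieces shows that $v_0(\cdot,1)-v_0(\cdot,0)$ is constant. By oddness, $v_0$ is constant on the top side and on the bottom side. The difference of these two constants is $\E(v_0)>0$. Adding the increments along the left side then gives $t=1/L$.

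\emph{Step 4: the bottom row.} By (c), every $v_0^{i0}$ has equal left and right coefficients. Starting from $c_{\rm l}(v_0^{00})=0$, conservation shows that they all vanish. By (a), $v_0^{i0}=v_0/L+\text{const}$ for $0\le i<L$. Take $\varphi\in\F$ equal to $1$ on $I$ and to $0$ on $\{x_2\ge1/L\}$. Then \eqref{eq:selfsimilar} and \eqref{eq:fourfluxes} give
\[
-1=\E(v_0,\varphi)=\zeta\sum_{i=0}^{L-1}\frac1L\,\E\big(v_0,\varphi\circ\Psi_{(i,0)}\big)=-\zeta .
\]
This contradicts $\zeta>1$.
\end{proof}

\section{Gradient flows and empirical measures}\label{sec:flows}

We now prove Theorems~\ref{thm:jko} and~\ref{thm:empirical}. Recall that $G_\eps\to c\,\E$ and $4c\kappa=1$. The contraction property below is that of \cite{JKT}. We include a proof because the version there assumes the existence of optimal maps.

\begin{lemma}\label{lem:step}
The problem \eqref{eq:jko} has a unique minimizer $u=J_\tau v$. It is proportional to $e^{-f/(2\kappa)}$, where $f=-Q_\tau(-Q_\tau f)$ and $(\tau f,\tau Q_\tau f)$ is an optimal dual pair for transporting $um$ to $vm$. The map $J_\tau$ is nonexpansive in $L^1(m)$ and preserves constant upper and lower bounds.
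\end{lemma}

\begin{proof}
By Fenchel--Rockafellar duality on $C(K)$, the minimum in \eqref{eq:jko} is attained and equals
\[
\sup_{f\in C(K)}\Big\{-\frac1{2\kappa}\int Q_\tau f\;v\,dm-\log\int e^{-f/(2\kappa)}\,dm\Big\}.
\]
Replacing $f$ by $-Q_\tau(-Q_\tau f)\ge f$ leaves $Q_\tau f$ unchanged and does not decrease this expression. Functions of that form are uniformly Lipschitz, so the supremum is attained at one of them. Equality of the primal and dual values forces $u\propto e^{-f/(2\kappa)}$ and the optimality of the dual pair. In particular, an optimal plan is concentrated on the pairs $(x,y)$ for which
\begin{align}\label{eq:argmin}
x\ \text{ minimizes }\ z\mapsto|z-y|^\beta+2\kappa\tau\log u(z).
\end{align}

Extend $J_\tau$ to densities of any positive mass by homogeneity. This preserves \eqref{eq:argmin} and fixes the constants. Let $u=J_\tau v$, $u'=J_\tau v'$ and $A=\{u>u'\}$. Let $Y$ be the $\sigma$-compact set of points $y$ for which some minimizer $x$ in \eqref{eq:argmin} lies in $A$. For such $y$ and $x$, let $x'$ be any minimizer for $u'$. Adding the two minimality inequalities gives $(u/u')(x')\ge(u/u')(x)$, so $x'\in A$. Hence $\int_Au\le\int_Yv$ and $\int_Yv'\le\int_Au'$, and so
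\[
\int(u-u')^+dm\le\int(v-v')^+dm .
\]
This proves nonexpansiveness. Taking $v$ or $v'$ constant proves the bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jko}]
Both $J_\tau$ and $e^{t\Delta}$ are nonexpansive in $L^1$. It therefore suffices to treat initial data in the closed convex set $\mathcal C$ of probability densities with values in $[a,1/a]$, for each $a\in(0,1)$. This set is invariant under both maps. By the nonlinear Chernoff theorem of Brezis and Pazy \cite{BP}, nonexpansive self-maps $J_\tau$ of $\mathcal C$ satisfy $(J_{t/n})^n\to e^{t\Delta}$ pointwise on $\mathcal C$, provided that
\begin{align}\label{eq:resolvent}
\Big(\mathrm{Id}+\frac\lambda\tau(\mathrm{Id}-J_\tau)\Big)^{-1}g\ \longrightarrow\ (\mathrm{Id}-\lambda\Delta)^{-1}g\quad\text{in }L^1\text{ as }\tau\to0
\end{align}
for all $g\in\mathcal C$ and $\lambda>0$.

Let $v_\tau$ be the left-hand side of \eqref{eq:resolvent}. It is the fixed point in $\mathcal C$ of the strict contraction $v\mapsto(\tau g+\lambda J_\tau v)/(\tau+\lambda)$. Put $u_\tau=J_\tau v_\tau$. Then $u_\tau=v_\tau+\tau h_\tau$, where $h_\tau=(v_\tau-g)/\lambda$ is uniformly bounded. By Lemma~\ref{lem:step}, the function $-2\kappa\log u_\tau$ is, up to a constant, a potential for \eqref{eq:duality} with $\eps=\tau$, $\rho=v_\tau$, $\mu=h_\tau m$ and $\nu=0$.

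By Proposition~\ref{prop:costs}(i), every sequence $\tau\to0$ has a subsequence along which $u_\tau$ converges uniformly to a continuous $u>0$. Then $v_\tau\to u$ and $h_\tau\to(u-g)/\lambda$ uniformly. By Proposition~\ref{prop:costs}(ii), $f=-2\kappa\log u$ lies in $\F$ and is a maximizer in \eqref{eq:limitproblem} with $\rho=u$. The Euler--Lagrange equation and the chain rule give
\[
\frac1\lambda\int(u-g)\,\varphi\,dm=2c\int u\,d\Gamma(f,\varphi)=-\E(u,\varphi)\qquad\text{for all }\varphi\in\F.
\]
Thus $u=(\mathrm{Id}-\lambda\Delta)^{-1}g$, which proves \eqref{eq:resolvent}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:empirical}]
Let $\F'$ be the Hilbert dual of $\F/\R$. We begin with a deterministic statement. Suppose that $\eps_n\to0$, that $h_n$ has mean zero, that $\eps_n\|h_n\|_\infty\to0$, and that $h_nm\to Y$ in $\F'$. We claim that
\begin{align}\label{eq:rough}
\eps_n^{-2}\Wass_\beta(m+\eps_nh_nm,\,m)^\beta\ \longrightarrow\ \kappa\|Y\|_{\F'}^2 .
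\end{align}
Let $f_n$ be potentials and put $G=G_{\eps_n}(f_n)$. Then $G\le\int f_nh_n\,dm\le C\|h_n\|_\infty/\eps_n$, so Proposition~\ref{prop:bounds}(ii) applies for large $n$. It gives $\int(f_n-\tilde f_n)h_n\,dm=o(G)$, and hence $G\le CG^{1/2}+o(G)$. So $G$ is bounded and $(f_n)$ is relatively compact in $C(K)$. Along a subsequence with uniform limit $f$, the $\tilde f_n$ converge weakly to $f$ in $\F/\R$. Therefore $\int f_nh_n\,dm\to Y(f)$. The same convergence holds for recovery sequences, for the same reason. By \eqref{eq:duality}, the limit in \eqref{eq:rough} exists and equals $\sup_f\{Y(f)-c\,\E(f)\}=\kappa\|Y\|_{\F'}^2$.

By \eqref{eq:morrey}, the map $x\mapsto\delta_x-m$ is continuous and bounded in $\F'$. The central limit theorem in Hilbert space shows that $Y_N=\sqrt N(m_N-m)$ converges in distribution to a Gaussian vector $Y$. Let $\phi_k$ be $L^2$-orthonormal eigenfunctions for the $\lambda_k$. The functions $\phi_k/\sqrt{\lambda_k}$ form an orthonormal basis of $\F/\R$, and the $Y(\phi_k)$ are independent standard Gaussians. Hence $\|Y\|_{\F'}^2$ has the law of $\sum_k\xi_k^2/\lambda_k$.

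Fix $a\in(\alpha/\beta,1)$ and choose a level $n=n(N)$ with $M^n\asymp N^a$. Form $\bar m_N$ by spreading each sample uniformly over its cell of level $n$, and put $\bar Y_N=\sqrt N(\bar m_N-m)$. Then
\[
\Wass_\beta(m_N,\bar m_N)^\beta\le CL^{-\beta n}=o(1/N),\qquad
\mathbb E\|Y_N-\bar Y_N\|_{\F'}^2\le CL^{-(\beta-\alpha)n}\to0 .
\]
The second bound uses \eqref{eq:morrey} and the fact that the summands are independent and centered. Each cell expects $\asymp N^{1-a}$ samples. By Chernoff's inequality and a union bound, the density of $\bar m_N$ tends to $1$ uniformly, in probability. By Skorokhod's representation theorem, we may assume that this convergence and $\bar Y_N\to Y$ both hold almost surely. Then \eqref{eq:rough}, with $\eps=N^{-1/2}$, gives the limit law for $\bar m_N$. The triangle inequality for $\Wass_\beta$ transfers it to $m_N$.
\end{proof}

\end{document}
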